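# Consistency of the logistic classifier in Hilbert spaces without the logistic model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study unpenalized logistic regression on a non-random $k$-dimensional subspace of a Hilbert space when the labels need not follow a logistic model. The target is the best logistic approximation of the conditional probability. For covariates with $\mathsf E\|X\|^2<\infty$ we prove a finite-sample bound whose stochastic term depends only on $n$, the tail of $\|X\|$, and the smallest eigenvalue $\gamma_k$ of the score covariance on the subspace. No bound on the Hessian or on the parameter is needed. For every tail, the resulting consistency condition is optimal in the worst case over distributions, up to a constant factor in $\gamma_k$. It reads $\liminf n\gamma_{k_n}^{q/(q-2)}>0$ for covariates with $q>2$ moments, and $n\gamma_{k_n}/\log n\to\infty$ for bounded covariates. For $\|X\|\le1$ and $\gamma_k\ge g$, where $(\log n)/n\ll g\ll(\log n)^{-2}$, the worst-case mean squared estimation error has exact order $\sqrt{\log(1/g)/(ng)}$. We also characterize the distributions with $\mathsf E\|X\|<\infty$ for which $k_n\to\infty$ and $k_n/n\to0$ suffice for every choice of subspaces. They include all those that follow a logistic model.

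**Keywords and phrases:** Classification, consistency, functional data analysis, logistic classifier, misspecified model.

## 1. Introduction

A common way to classify functional data is to keep $k$ coordinates of each curve and apply ordinary logistic regression to them. The number $k=k_n$ has to grow with the sample size $n$. In an infinite-dimensional Hilbert space this forces the smallest eigenvalue $\tau_k$ of the second moment matrix of the retained coordinates to tend to 0. The basic question is how fast it may do so.

Kazakeviciute & Olivo (2018) proved consistency when $k_n/n\to0$ and $n\tau_{k_n}^4\to\infty$. They assumed that the logistic model is true, that the covariate $X$ has full rank and four moments, and that its squared standardized projections are uniformly integrable. They asked for the true lower bound on $\tau_{k_n}$.

In applications the logistic model is only a working model. In a fixed dimension, the estimate still converges to the best logistic approximation of the conditional probability (White (1982), Hjort (2026)). Telgarsky et al. (2015) showed that this approximation is also well defined in infinite dimensions, and proved that it is estimated consistently in the finite-dimensional case. In this work we determine the eigenvalue condition under which it is estimated consistently in a Hilbert space.

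The relevant eigenvalue is that of the score covariance. We denote it by $\gamma_k$. It has the order of $\tau_k$ when the conditional probability stays away from 0 and 1. From the distribution of $\|X\|$ we define a function $r$, and show that $r(\gamma_k)/\gamma_k$ is the critical sample size. Theorem 1 gives a finite-sample bound with a universal constant. Theorem 2 shows, for every tail of $\|X\|$, that consistency can fail when $n$ does not dominate the critical size. Under four moments the threshold is $\liminf n\gamma_{k_n}^2>0$. Theorem 3 shows that the rate in Theorem 1 is also sharp for bounded covariates. Theorem 4 identifies exactly the distributions that need no eigenvalue condition. A true logistic model is among them, so in the setting of Kazakeviciute & Olivo (2018) there is no lower bound on $\tau_{k_n}$ at all.

Existing results for a misspecified logistic model of growing dimension control the curvature of the risk. Ostrovskii & Bach (2021) use conditions on the Hessian at the population minimizer. Chardon et al. (2024) obtain nearly optimal bounds for light-tailed designs that satisfy margin conditions. These assumptions give faster rates than ours, and Theorem 3 shows that some further assumption is needed for such rates. Marteau-Ferey et al. (2019) work in a Hilbert space but use a penalty. Chardon et al. (2026) allow arbitrary designs but assume that the model is true. For least squares, where the Hessian is constant, sufficient conditions like our condition for bounded covariates were given by Cohen et al. (2013) and Belloni et al. (2015).

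Our proof replaces curvature by duality and a law of large numbers for the score in the $L^1$ norm. The duality is that of Telgarsky et al. (2015). The law of large numbers adapts an argument of Talagrand (1990), in the form used by Cohen & Peng (2015), to unbounded vectors. Related $L^1$ methods were applied to the subsampling of logistic regression by Mai et al. (2021).

Section 2 contains the results, Section 3 gives two examples, and Section 4 is a short discussion. The proofs are in Section 5.

## 2. Consistency

Let $E$ be a separable Hilbert space, and let $(X,Y)$ have any distribution on $E\times\{-1,1\}$ with $\mathsf E\|X\|<\infty$. Put $\eta(x)=\mathsf P(Y=1\mid X=x)$ and

$$\sigma(t)=\frac1{1+\mathrm e^{-t}},\qquad \ell(t)=\log(1+\mathrm e^{-t}),\qquad p_\theta(x)=\sigma(\langle\theta,x\rangle).$$

Let $H(a)=-a\log a-(1-a)\log(1-a)$ for $a\in[0,1]$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. We write $P_n$ for the sample average and $P$ for the integral over $(X,Y)$ alone. Define

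$$M(\theta)=P\,\ell(Y\langle\theta,X\rangle),\qquad M_n(\theta)=P_n\,\ell(Y\langle\theta,X\rangle),\qquad M_*=\inf_{\theta\in E}M(\theta).$$

The infimum need not be attained. Nevertheless, there is a function $p_*$ such that $p_{\theta_j}(X)\to p_*(X)$ in $L^2$ whenever $M(\theta_j)\to M_*$ (Proposition 4). We call $p_*$ the *best logistic approximation*. If $\eta=p_{\theta_0}$ for some $\theta_0\in E$, then $p_*=\eta$.

A *sieve* is a non-random increasing sequence of subspaces $E_k$ with $\dim E_k=k$ and with dense union. Put

$$M_{*k}=\inf_{\theta\in E_k}M(\theta),\qquad \hat M_{kn}=\inf_{\theta\in E_k}M_n(\theta).$$

Since $M$ is continuous, $M_{*k}\to M_*$. Let $\hat\theta_{kn}$ be a measurable minimizer of $M_n$ on $E_k$. If there is none, let it be any measurable choice from $E_k$ with $M_n(\hat\theta_{kn})\le\hat M_{kn}+1/n$. Kazakeviciute & Olivo (2018) use 0 when there is no unique minimizer, an event whose probability tends to 0 under their assumptions.

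The *logistic estimate* is $\hat p_{kn}=p_{\hat\theta_{kn}}$. Given a sequence $(k_n)$, we call it *consistent* if

$$\mathsf E|\hat p_{k_nn}(X)-p_*(X)|\to0,$$

where $X$ is independent of the sample. The classifier $1_{\{\hat p_{k_nn}>1/2\}}$ then converges in probability to $1_{\{p_*>1/2\}}$ on the set $\{p_*\ne1/2\}$. If the model is true, its error tends to the Bayes risk.

The *score* is $V=(1_{\{Y=1\}}-p_*(X))X$. It has mean zero. If $\mathsf E\|X\|^2<\infty$, define

$$\gamma_k=\min_{\theta\in E_k,\ \|\theta\|=1}\mathsf E\langle\theta,V\rangle^2,\qquad \tau_k=\min_{\theta\in E_k,\ \|\theta\|=1}\mathsf E\langle\theta,X\rangle^2.$$

Always $\gamma_k\le\tau_k\le\mathsf E\|X\|^2/k$. Conversely, $\gamma_k\ge c\tau_k$ for some $c>0$ if $\eta(1-\eta)$ is bounded away from 0, or if $X$ is bounded and $M_*$ is attained.

For a random variable $R\ge0$ with $\mathsf ER^2<\infty$ and for $g>0$, let

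$$r_R(g)=\min\left\{r\ge0\ \middle|\ \mathsf E\,R^2\mathrm e^{-r/R^2}\le g/8\right\},\tag{1}$$

where the integrand is 0 when $R=0$. We write $r(g)$ when $R=\|X\|$. The letter $K$ denotes universal constants.

**Theorem 1.** *Suppose that $\mathsf E\|X\|^2<\infty$. Let $E_k$ be any $k$-dimensional subspace with $\gamma_k>0$. Then, for all $n$,*

$$\mathsf E\big(\hat p_{kn}(X)-p_*(X)\big)^2\le4(M_{*k}-M_*)+K\sqrt{\frac{r(\gamma_k)}{n\gamma_k}}.\tag{2}$$

*In particular, for any sieve, the logistic estimate is consistent if $k_n\to\infty$ and*

$$\frac{r(\gamma_{k_n})}{n\gamma_{k_n}}\to0.\tag{3}$$

The next theorem shows that (3) cannot be weakened for any tail, apart from a constant factor in $\gamma_k$. We say that $X$ has *full rank* if $\mathsf P(\langle\theta,X\rangle=0)=0$ for all $\theta\neq0$.

**Theorem 2.** *Let $R\ge0$ have any distribution with $\mathsf ER^2<\infty$. Let $0<g_n\to0$, and suppose that $r_R(g_n)/(ng_n)$ does not tend to 0. Then there exist a pair $(X,Y)$ with $X\in\ell^2$, a sieve, a sequence $k_n\to\infty$ with $k_n/n\to0$, and $c>0$ such that:*

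1. *$\|X\|\le R+1$, $X$ has full rank, $1/4\le\eta\le3/4$, and $M_*$ is attained;*
2. *$\gamma_{k_n}=\tau_{k_n}/4\ge cg_n$ for all large $n$;*
3. *$M_n$ attains its minimum on $E_{k_n}$ with probability tending to 1;*
4. *the logistic estimate is not consistent.*

**Corollary 1.** *Let $k_n\to\infty$. The logistic estimate is consistent in each of the following cases:*

(a) *$\mathsf E\|X\|^q<\infty$ for some $q>2$, and $\liminf_n n\gamma_{k_n}^{q/(q-2)}>0$;*

(b) *$X$ is bounded, and $n\gamma_{k_n}/\log n\to\infty$.*

*Conversely, suppose that a sequence $0<g_n\to0$, put in place of $\gamma_{k_n}$, violates the rate condition in (a) or in (b). Then there is an example that satisfies the corresponding assumption on $X$, with $k_n\to\infty$, $k_n/n\to0$ and $\gamma_{k_n}\ge g_n$ for large $n$, in which the estimate is not consistent.*

If $\|X\|\le1$, then $r(g)\le\log(8/g)$ for $g\le1$. One might expect that the square root in (2) can be removed. It cannot, even when there is no approximation error.

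**Theorem 3.** *Suppose that $ng_n/\log n\to\infty$ and $g_n\log^2n\to0$. Let $\mathcal R_n$ be the supremum of $\mathsf E(\hat p_{kn}(X)-p_*(X))^2$ over all $k$ and all distributions with $E=E_k=\mathbb R^k$, $\|X\|\le1$ and $\gamma_k\ge g_n$. Then, for all large $n$,*

$$\frac1K\sqrt{\frac{\log(1/g_n)}{ng_n}}\le\mathcal R_n\le K\sqrt{\frac{\log(1/g_n)}{ng_n}}.$$

Theorems 2 and 3 concern the worst case. To treat an individual distribution, we clip the loss before minimizing it:

$$M_\circ=\lim_{b\to\infty}\ \inf_{\theta\in E}\mathsf E\min\{\ell(Y\langle\theta,X\rangle),b\}.$$

Clearly $M_\circ\le M_*$. Strict inequality means that one can improve the fit on most of the space by accepting very large losses on very rare events. We also recall an assumption of Kazakeviciute & Olivo (2018):

(UI) $\mathsf E\|X\|^2<\infty$, and the variables $\langle\theta,X\rangle^2/\mathsf E\langle\theta,X\rangle^2$, over all $\theta$ with a nonzero denominator, are uniformly integrable.

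**Theorem 4.** *Let $\dim E=\infty$ and $\mathsf E\|X\|<\infty$. Fix $k_n\to\infty$ with $k_n/n\to0$. The logistic estimate is consistent for every sieve if and only if $M_\circ=M_*$. This equality holds in each of the following cases:*

(a) *$M_*=\mathsf EH(\eta(X))$, in particular when the logistic model is true;*

(b) *(UI) holds and $0<\eta(X)<1$ almost surely.*

Case (a) reduces the assumptions of Kazakeviciute & Olivo (2018) on $X$ to one moment and removes their condition on $\tau_k$. Its proof is a truncation argument of a standard kind (see Györfi et al. (2002), Chapter 10). A model with an intercept is covered by applying the theorems to $(1,X)\in\mathbb R\times E$.

## 3. Examples

In both examples $E=\ell^2$, and $E_k$ is spanned by the first $k$ coordinate vectors. The claims are verified in Section 5.8.

**Example 1.** The gap $M_\circ<M_*$ occurs in polynomial logistic regression with a lognormal covariate. Let $Z$ be standard normal, $T=\mathrm e^Z$, and

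$$X=(\mathrm e^{-j^3}T^j)_{j\ge0},\qquad \eta(X)=\tfrac12+\tfrac14\sin(2\pi Z).$$

This is built on the classical example of a distribution not determined by its moments (Heyde (1963)). All moments of $\|X\|$ are finite. The population fit is $\theta=0$ in every degree, so $p_*=1/2$. However, if $k_n/n\to0$ and $k_n\ge n^a$ for some $a>0$, then $\mathsf E|\hat p_{k_nn}(X)-\eta(X)|\to0$. The sample classifier thus attains the Bayes risk, although every population fit is uninformative.

**Example 2.** In general $\gamma_k$ cannot be replaced by $\tau_k$. Let $k_n\to\infty$ with $k_n/n\to0$, and let $(t_k)$ be any positive, decreasing, summable sequence. There is a distribution with $\|X\|\le1$ and $\tau_k\ge ct_k$ for all $k$ and some $c>0$, for which the estimate is not consistent. Since always $\sum_k\tau_k\le\mathsf E\|X\|^2$, no attainable lower bound on the order of $\tau_k$ guarantees consistency, however slowly $k_n$ grows.

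## 4. Discussion

The classical theory of misspecified models involves two matrices, the Hessian and the score covariance. Theorem 1 shows that only the second is needed for convergence of the fitted probabilities.

When $k_n\to\infty$ and $k_n/n\to0$, inconsistency always has the direction seen in Example 1. By Proposition 5, it implies that $\mathsf E\hat M_{k_nn}\le M_*-c$ along a subsequence, for some $c>0$. By Proposition 2, the loss on new data, clipped at any fixed level, is then asymptotically at most $M_*-c$ as well. The eigenvalue condition therefore concerns what the procedure estimates, and its failure need not mean poor classification.

Inequality (2) applies conditionally to a subspace built from an independent sample. It does not cover principal components computed from the same sample. We have also not determined the worst-case rate outside the range of Theorem 3.

## 5. Proofs

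### 5.1. Facts from probability theory

**Proposition 1** (Symmetrization and contraction, see Ledoux & Talagrand (1991), Lemmas 4.5 and 6.3 and Theorem 4.12)**.** *Let $V_i$ be independent copies of an integrable vector $V\in\mathbb R^k$. Let $\xi_i$ be standard normal variables, independent of each other and of the $V_i$. If $S\subset\mathbb R^k$ is bounded and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, then*

$$\mathsf E\sup_{\theta\in S}|(P_n-P)\varphi(\langle\theta,V\rangle)|\le6\,\mathsf E\sup_{\theta\in S}\Big|\frac1n\sum_{i=1}^n\xi_i\langle\theta,V_i\rangle\Big|.$$

**Proposition 2** (see van der Vaart & Wellner (1996), Lemmas 2.6.15 and 2.6.18 and Theorems 2.6.7 and 2.14.1)**.** *If a measurable function $\psi(p,x,y)$ is bounded by $L$ and is $L$-Lipschitz in $p\in[0,1]$, then*

$$\mathsf E\sup_{\theta\in E_k}|(P_n-P)\psi(p_\theta(X),X,Y)|\le KL\sqrt{k/n}.$$

This applies to $\min\{\ell(Y\langle\theta,X\rangle),b\}$ with $L=\mathrm e^b$.

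**Proposition 3.** *1. (Joag-Dev & Proschan (1983).) If $N_1,\dots,N_m$ are cell counts of a multinomial sample, then $\mathsf P(N_j>a_j\text{ for all }j)\le\prod_j\mathsf P(N_j>a_j)$.*

*2. (Klein & Young (2015).) If $N$ is binomial with parameters $n$ and $p\le1/2$, $0<\epsilon\le1/2$ and $\epsilon^2np\ge3$, then $\mathsf P(N\le(1-\epsilon)np)\ge\exp(-9\epsilon^2np)$.*

### 5.2. The function $M(\theta)$

We use three elementary inequalities. First, for $t\in\mathbb R$ and $a\in[0,1]$,

$$\ell(t)\ge H(a)-at,\quad\text{with equality if }a=\sigma(-t).\tag{4}$$

Second, for $s,t\in\mathbb R$ and $y=\pm1$,

$$(\sigma(s)-\sigma(t))^2\le\ell(ys)+\ell(yt)-2\ell\big(y(s+t)/2\big).\tag{5}$$

To see this, put $p=\sigma(s)$, $q=\sigma(t)$ and $\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)}$. The right side of (5) equals $-\log\rho^2$, and

$$-\log\rho^2\ge1-\rho^2=\big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\big)^2\ge(p-q)^2.$$

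Third, let $b\ge1$ and let $[p]_b$ be the point of $[\mathrm e^{-b},1-\mathrm e^{-b}]$ nearest to $p$. The logarithmic loss of $[p_\theta(X)]_b$ is at most $\min\{\ell(Y\langle\theta,X\rangle),b\}+2\mathrm e^{-b}$. Pinsker's inequality therefore gives

$$P\min\{\ell(Y\langle\theta,X\rangle),b\}\ge PH(\eta)+2P([p_\theta]_b-\eta)^2-2\mathrm e^{-b}.\tag{6}$$

The next proposition is a version of results of Telgarsky et al. (2015). We include a short proof.

**Proposition 4.** *There is an almost surely unique $p_*$ such that, for all $\theta\in E$,*

$$P(p_\theta-p_*)^2\le M(\theta)-M_*.\tag{7}$$

*Put $a_*=|1_{\{Y=1\}}-p_*(X)|$, so that $V=a_*YX$. Then $\mathsf EV=0$ and $M_*=PH(a_*)=PH(p_*)$.*

*Proof.* By (5), $P(p_\theta-p_{\theta'})^2\le M(\theta)+M(\theta')-2M_*$. So all minimizing sequences give the same $L^2$ limit $p_*$. Letting $\theta'$ run through such a sequence gives (7).

For $\lambda>0$, let $\theta_\lambda$ minimize the continuous, convex, coercive function $M(\theta)+\lambda\|\theta\|^2/2$. Then $\lambda\|\theta_\lambda\|^2\le2\log2$, and $M(\theta_\lambda)\to M_*$ as $\lambda\to0$. Hence $a_\lambda=\sigma(-Y\langle\theta_\lambda,X\rangle)$ tends to $a_*$ in probability. The first-order condition is $P(a_\lambda YX)=\lambda\theta_\lambda$. Its right side tends to 0, so $\mathsf EV=0$.

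The equality case of (4) gives $M(\theta_\lambda)=PH(a_\lambda)-\lambda\|\theta_\lambda\|^2$. Hence $M_*\le PH(a_*)$. In the other direction, (4) and $\mathsf EV=0$ give $M(\theta)\ge PH(a_*)$ for all $\theta$. Finally, $H(a_*)=H(p_*(X))$ because $H(a)=H(1-a)$. □

### 5.3. The function $M_n(\theta)$

Consistency is decided by the minimal training loss.

**Proposition 5.** *For all $k$ and $n$, we have $\mathsf E\hat M_{kn}\le M_{*k}$ and*

$$\mathsf E(\hat p_{kn}(X)-p_*(X))^2\le4(M_{*k}-M_*)+2(M_*-\mathsf E\hat M_{kn})+K\sqrt{k/n}.\tag{8}$$

*If $k_n\to\infty$ and $k_n/n\to0$, the estimate is consistent if and only if $\mathsf E\hat M_{k_nn}\to M_*$.*

*Proof.* Write $\hat p=\hat p_{kn}$ and fix $\theta\in E_k$. The first claim follows from $\hat M_{kn}\le M_n(\theta)$. By (5),

$$P_n(\hat p-p_\theta)^2\le M_n(\hat\theta_{kn})+M_n(\theta)-2\hat M_{kn}\le M_n(\theta)-\hat M_{kn}+1/n.$$

Proposition 2 then gives

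$$\mathsf EP(\hat p-p_\theta)^2\le M(\theta)-\mathsf E\hat M_{kn}+K\sqrt{k/n}.$$

Combine this with (7), using $(u+v)^2\le2u^2+2v^2$, and take the infimum over $\theta\in E_k$. This proves (8) and the "if" part.

For the converse, apply Proposition 4 to the empirical distribution of the sample projected on $E_k$. It gives a function $\bar p$ with $\hat M_{kn}=P_nH(\bar p)$ and $P_n(\hat p-\bar p)^2\le1/n$. The function $H$ is a uniform limit of Lipschitz functions. Hence Proposition 2 gives

$$\mathsf E\hat M_{k_nn}-\mathsf EH(\hat p_{k_nn}(X))\to0.$$

If the estimate is consistent, the second term tends to $PH(p_*)=M_*$. □

### 5.4. Proof of Theorem 1

Write $R=\|X\|$, $\gamma=\gamma_k$, $r=r(\gamma)$ and $\epsilon=\sqrt{r/(n\gamma)}$. Since $R^2(1-\mathrm e^{-r/R^2})\le r$, we have $k\gamma\le\mathsf ER^2\le\gamma/8+r$. Therefore $r>0$ and

$$k/n\le2\epsilon^2.\tag{9}$$

In this subsection we replace $V$ by its projection on $E_k$. It still satisfies $\|V\|\le R$ and $\mathsf EV=0$. Let

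$$S=\{\theta\in E_k\mid P|\langle\theta,V\rangle|\le1\}.$$

**Proposition 6.** *If $\epsilon\le1/20$ and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, then*

$$\mathsf E\sup_{\theta\in S}|(P_n-P)\varphi(\langle\theta,V\rangle)|\le36\epsilon.$$

*Proof. Step 1: the size of $S$.* By (1), $\mathsf ER^21_{\{R^2>r\}}\le\mathrm e\gamma/8\le\gamma/2$. Splitting according to whether $R^2\le r$, we get, for $\theta\in S$,

$$\gamma\|\theta\|^2\le P\langle\theta,V\rangle^2\le\sqrt r\,\|\theta\|+\gamma\|\theta\|^2/2.$$

Hence

$$\|\theta\|\le2\sqrt r/\gamma\quad\text{for all }\theta\in S.\tag{10}$$

In particular, $A=\mathsf E\sup_{\theta\in S}|n^{-1}\sum_i\xi_i\langle\theta,V_i\rangle|$ is finite. By Proposition 1 it suffices to prove that $A\le6\epsilon$.

*Step 2: a representation of the Gaussian average.* On $E_k$ define

$$G=\sum_{i=1}^nV_i\otimes V_i+n\,\mathsf E(V\otimes V),\qquad \zeta(v)=\Big\langle v,\ G^{-1}\sum_{i=1}^n\xi_iV_i\Big\rangle.$$

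All eigenvalues of $G$ are at least $n\gamma$. By the definition of $G$,

$$\frac1n\sum_{i=1}^n\xi_i\langle\theta,V_i\rangle=(P_n+P)\big[\langle\theta,V\rangle\zeta(V)\big].\tag{11}$$

Given the sample, $\zeta(v)$ is centered normal with variance at most $\langle v,G^{-1}v\rangle\le\|v\|^2/(n\gamma)$. A centered normal variable $W$ with variance at most $s^2$ satisfies $\mathsf E|W|1_{\{|W|>u\}}\le s\,\mathrm e^{-u^2/(2s^2)}$. Thus, whenever $\|v\|\le R$,

$$\mathsf E_\xi|\zeta(v)|1_{\{|\zeta(v)|>\sqrt2\epsilon\}}\le\frac R{\sqrt{n\gamma}}\,\mathrm e^{-r/R^2}.\tag{12}$$

*Step 3: the end of the proof.* Split (11) according to whether $|\zeta(V)|\le\sqrt2\epsilon$. By Proposition 1 with $\varphi(t)=|t|$, the expected supremum of the first part is at most

$$\sqrt2\epsilon\ \mathsf E\sup_{\theta\in S}(P_n+P)|\langle\theta,V\rangle|\le\sqrt2\epsilon(2+6A).$$

By (10), (12) and (1), the expected supremum of the second part is at most

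$$2\cdot\frac{2\sqrt r}{\gamma}\cdot\frac{\mathsf ER^2\mathrm e^{-r/R^2}}{\sqrt{n\gamma}}\le\frac\epsilon2.$$

So $A\le\sqrt2\epsilon(2+6A)+\epsilon/2$. For $\epsilon\le1/20$ this gives $A\le6\epsilon$. □

**Proposition 7.** $\mathsf E\hat M_{kn}\ge M_*-200\epsilon$.

*Proof.* Since $M_*\le\log2$, we may assume that $\epsilon\le1/20$. Let

$$\Delta=\sup_{\theta\in S}|P_n\langle\theta,V\rangle|+\sup_{\theta\in S}|(P_n-P)\langle\theta,V\rangle^+|.$$

By Proposition 6, $\mathsf E\Delta\le72\epsilon$.

Suppose that $\delta=4\Delta\le1$. If $P|\langle\theta,V\rangle|=1$, then $P\langle\theta,V\rangle^+=1/2$, because $\mathsf EV=0$. Hence $P_n\langle\theta,V\rangle^+\ge1/4$, while $P_n\langle\theta,V\rangle\le\delta/4$. By homogeneity,

$$P_n\langle\theta,V\rangle\le\delta P_n\langle\theta,V\rangle^+\quad\text{for all }\theta\in E_k.$$

Given $\theta\in E_k$, apply (4) to each observation with $a=a_*(1-\delta1_{\{\langle\theta,V\rangle>0\}})$. Concavity of $H$ gives $H(a)\ge(1-\delta)H(a_*)$. Therefore

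$$M_n(\theta)\ge(1-\delta)P_nH(a_*)-P_n\langle\theta,V\rangle+\delta P_n\langle\theta,V\rangle^+\ge(1-\delta)P_nH(a_*).$$

Since $H\le\log2$, it follows that

$$\hat M_{kn}\ge P_nH(a_*)-4\Delta\log2.$$

This also holds when $4\Delta>1$, because the right side is then negative. Take expectations and use Proposition 4. □

Theorem 1 follows from (8), (9) and Proposition 7.

### 5.5. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Define $R$ on a non-atomic probability space, and write $U=R^2/(ng_n)$. By assumption, there are $\epsilon>0$ and an infinite set $\mathcal N$ of integers $n$ with $r_R(g_n)>\epsilon ng_n$. For these $n$,

$$n\,\mathsf E\,U\mathrm e^{-\epsilon/U}>1/8.\tag{13}$$

*Step 1: events that the sample may miss.* We claim that there is $c_0>0$ with the following property. For every large $n\in\mathcal N$ there are $O(\sqrt n)$ disjoint events, called *cells*, such that:

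- their union has probability $O(n^{-1/2})$;
- each cell $B$ satisfies $\mathsf ER^21_B\ge2c_0g_n$;
- with probability at least $1/4$, some cell contains none of $n$ independent observations.

Suppose first that $n\mathsf EU1_{\{U>1\}}\ge1/16$. If $\mathsf P(U>1)\le1/n$, take the single cell $B=\{U>1\}$. Otherwise take a subset $B$ of this event with probability $1/n$. In both cases $\mathsf ER^21_B\ge g_n/16$, and $B$ is empty with probability at least $(1-1/n)^n\ge1/4$.

In the remaining case, (13) gives $\sum_{l\ge1}n\mathsf P(U>1/(l+1))\mathrm e^{-\epsilon l}>1/16$. Since $\sum_{l\ge1}\mathrm e^{-\epsilon l/2}\le2/\epsilon$, there is $l\ge1$ with

$$n\mathsf P\big(U>1/(l+1)\big)\ge(\epsilon/32)\mathrm e^{\epsilon l/2}.$$

In particular, $\mathrm e^{\epsilon l/4}=O(\sqrt n)$. Choose $\lambda>0$, depending only on $\epsilon$, so that $2\lambda j\mathrm e^{\lambda j}\le(\epsilon/32)\mathrm e^{\epsilon j/4}$ for all $j\ge1$. Inside $\{U>1/(l+1)\}$ we can then place $m=\lceil\mathrm e^{\lambda l}\rceil$ disjoint cells, each of probability $\lambda l/n$, and $m\lambda l=O(\sqrt n)$. Each cell has $\mathsf ER^21_B\ge\lambda g_n/2$. By Proposition 3 and $l=O(\log n)$, the probability that no cell is empty is at most

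$$\exp\big(-m(1-\lambda l/n)^n\big)\le\mathrm e^{-1+o(1)}.$$

This proves the claim.

*Step 2: one distribution for all $n$.* Choose $n_1<n_2<\cdots$ in $\mathcal N$. Call the cells for $n_s$ the cells of *stage* $s$, and let $A_s$ be their union. Since $\mathsf ER^2<\infty$, we can let $n_s$ grow so fast that $g_{n_s}$ decreases, the first $s$ stages contain at most $n_s^{3/4}$ cells, and

$$\sum_s\mathsf E(1+R)1_{A_s}\le\frac14,\qquad\sum_{t>s}\mathsf ER^21_{A_t}\le c_0g_{n_s}\quad\text{for all }s.$$

Remove $\bigcup_{t>s}A_t$ from every cell of stage $s$. All cells are now disjoint, and the probability of an empty cell has not decreased. List them stage by stage as $B_1,B_2,\dots$, and put $b_j=\mathsf ER^21_{B_j}$. For the cells of stage $s$ we have $b_j\ge c_0g_{n_s}$.

Let $A$ be the complement of $\bigcup_jB_j$, and put $\delta_j=\mathsf ER1_{B_j}/\mathsf P(A)>0$. Then $\mathsf P(A)\ge3/4$ and $\sum_j\delta_j\le1/3$. Let $Y=1$ with conditional probability $3/4$ on $A$ and $1/4$ outside $A$. Let $W_j$ be uniform on $[-1,1]$, independent of each other and of everything else. Define

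$$X=\sum_{j\ge1}\big(R1_{B_j}+\delta_j1_A+\delta_jW_j/j\big)e_j,\qquad E_k=\operatorname{span}(e_1,\dots,e_k).$$

Then $\|X\|\le R+1$ and $1/4\le\eta\le3/4$. The variables $W_j$ give $X$ full rank. By the choice of $\delta_j$, $\mathsf EYX=0$. So $\theta=0$ minimizes $M$, $p_*=1/2$ and $M_*=\log2$. Moreover,

$$4\gamma_k=\tau_k\ge\min_{j\le k}b_j.$$

For large $n$, let $k_n$ be the largest $k\le n^{3/4}$ with $\min_{j\le k}b_j\ge c_0g_n$. Then $k_n\to\infty$, and statements 1 and 2 hold. Also, $E_{k_{n_s}}$ contains $e_j$ for every cell $B_j$ of stage $s$.

By full rank, the projected sample is almost surely in general position. At most $2(\mathrm en/k_n)^{k_n}=\mathrm e^{o(n)}$ of its labelings are separable (Cover (1965)). Each has conditional probability at most $(3/4)^n$. For any other labeling $M_n$ is coercive on $E_{k_n}$, so statement 3 holds.

*Step 3: inconsistency.* Let $n=n_s$, and suppose that a cell $B_j$ of stage $s$ is empty. Put $\theta=(\log3)e_j/\delta_j$. At every observation, $\langle\theta,X\rangle$ differs from $(\log3)1_A$ by at most $(\log3)/j\le(\log3)/s$. Thus, with probability at least $1/4$,

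$$\hat M_{k_nn}\le P_n\ell\big(Y(\log3)1_A\big)+(\log3)/s.$$

The right side converges in probability to $\log2-\mathsf P(A)(\log2-H(3/4))<\log2$. Since always $\hat M_{k_nn}\le\log2$, we get $\limsup_s\mathsf E\hat M_{k_{n_s}n_s}<M_*$. Statement 4 follows from Proposition 5. □

*Proof of Corollary 1.* (a) Write $R=\|X\|$ and $\gamma=\gamma_{k_n}$. Dominated convergence gives $\mathsf ER^2\mathrm e^{-r/R^2}=o(r^{-(q-2)/2})$ as $r\to\infty$. Fix $\epsilon>0$ and take $r=\epsilon n\gamma$, which tends to infinity. The rate condition gives $(n\gamma)^{-(q-2)/2}=O(\gamma)$. So the expectation is $o(\gamma)$, and $r(\gamma)\le\epsilon n\gamma$ for large $n$. This proves (3).

For the converse, choose $(n_s)$ with $\sum_s1/n_s\le1$ and $\sum_sn_s^{q/2-1}g_{n_s}^{q/2}<\infty$. Let $R^2=n_sg_{n_s}$ with probability $1/n_s$ for each $s$, and $R=0$ otherwise. Then $\mathsf ER^q<\infty$. Also $r_R(g_{n_s})\ge n_sg_{n_s}$, because $1/\mathrm e>1/8$. Apply Theorem 2 and multiply $X$ by $c^{-1/2}$.

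(b) If $\|X\|\le L$, then $r(\gamma)\le L^2\log(8L^2/\gamma)$. This is $O(\log n)$ under the rate condition, so (3) holds. For the converse take $R=1$, so that $r_R(g_n)=\log(8/g_n)$ for large $n$. Along a subsequence with $ng_n=O(\log n)$, the ratio $r_R(g_n)/(ng_n)$ stays away from 0. Apply Theorem 2 and rescale as before. □

### 5.6. Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound put

$$\kappa=2g_n,\qquad m=\lfloor g_n^{-1/2}\rfloor,\qquad\delta=\sqrt{\frac{\log m}{288\,n\kappa}},\qquad t=\sqrt\delta.$$

The assumptions give $m\to\infty$, $\delta\to0$, $\delta\sqrt n\to\infty$ and $m\kappa\log(2/\delta)\to0$.

*Step 1: the distribution.* In $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$, let

$$x_\pm=8\kappa\Big(e_0+(1-\delta)(1\pm t)\sum_{j=1}^me_j\Big).$$

Give probability $\kappa$ to each of $(e_j,1)$ and $(e_j,-1)$, for $0\le j\le m$. Give probability $1/4$ to each of $(x_+,1)$ and $(x_-,1)$, and the rest to $(0,1)$. For large $n$ this is a distribution with $\|X\|\le1$. Since $p^2+(1-p)^2\ge1/2$, the points $e_j$ alone give $\gamma_{m+1}\ge\kappa/2=g_n$.

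We treat the population and the sample together. Suppose that $(e_j,1)$, $(e_j,-1)$ and $(x_\pm,1)$ have masses $\kappa u_j>0$, $\kappa v_j>0$ and $w_\pm$. The risk then has a unique minimizer $\theta$. Write

$$\langle\theta,x_\pm\rangle=\alpha+(1\pm t)\beta,\qquad\alpha=8\kappa\theta_0,\qquad\beta=8\kappa(1-\delta)\sum_{j\ge1}\theta_j.$$

Put $a_\pm=1-p_\theta(x_\pm)$, $s=w_+a_++w_-a_-$ and $d=w_+a_+-w_-a_-$. The first-order conditions are

$$(u_0+v_0)\sigma(-\theta_0)=v_0-8s,\tag{14}$$

$$(u_j+v_j)\sigma(-\theta_j)=v_j-8(1-\delta)(s+td),\qquad j\ge1.\tag{15}$$

*Step 2: the population.* Here $u_j=v_j=1$ and $w_\pm=1/4$. By (14), $8s<1$. Since $s+td>0$, (15) gives $\theta_j>0$ for $j\ge1$. Hence $\beta>0$ and $d<0$. Now (15) gives $2\sigma(-\theta_j)>\delta$, and so

$$0<\beta\le8m\kappa\log(2/\delta)\to0.$$

The inequality $8s<1$ says that $a_++a_-<1/2$. Therefore $\alpha\ge\log3-o(1)$ and $\theta_0\to\infty$. By (14), $8s\to1$. Denoting the population values by $a_\pm^*$, we have shown that

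$$a_\pm^*\to1/4,\qquad a_+^*-a_-^*=o(t).\tag{16}$$

*Step 3: the sample.* With probability tending to 1, the empirical masses $u_j,v_j$ are all positive and satisfy

$$|u_0-1|\le\delta,\quad|v_0-1|\le\delta,\quad|w_+-w_-|\le t/16,\quad\min_{j\ge1}v_j\le1-4\delta.\tag{17}$$

Positivity follows from $2(m+1)\mathrm e^{-n\kappa}\to0$. The first three inequalities follow from Chebyshev's inequality. For the last one, Proposition 3 gives $\mathsf P(v_j\le1-4\delta)\ge m^{-1/2}$. So it fails with probability at most $(1-m^{-1/2})^m\to0$.

On this event, suppose that the empirical values satisfy $|a_\pm-a_\pm^*|\le t/100$ for both signs. By (16), $a_\pm=1/4+o(1)$, and $|a_+-a_-|\le0.03t$ for large $n$. The derivative of $\sigma^{-1}$ is less than 6 near $1/4$. Hence $|\beta|\le0.09$ and $\alpha\ge0.8$, so that $\theta_0\ge1/(10\kappa)$.

The left side of (14) is then at most $3\mathrm e^{-1/(10\kappa)}\le\delta$, which gives $8s\ge1-2\delta$. Also $|d|\le t/16+0.03t\le t/8$, so $8(s+td)\ge1-3\delta$. Since the left side of (15) is positive,

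$$v_j>(1-\delta)(1-3\delta)>1-4\delta\quad\text{for all }j\ge1.$$

This contradicts (17).

Thus, with probability tending to 1, the estimate differs from $p_*$ by more than $t/100$ at $x_+$ or at $x_-$. Each of these points has probability $1/4$. Therefore $\mathcal R_n\ge(1-o(1))\,\delta/40000$, which has the required order. □

### 5.7. Proof of Theorem 4

*Step 1: sufficiency.* For every $b$, Proposition 2 gives

$$\mathsf E\hat M_{kn}\ge\inf_{\theta\in E}P\min\{\ell(Y\langle\theta,X\rangle),b\}-K\mathrm e^b\sqrt{k/n}.$$

Hence $\liminf_n\mathsf E\hat M_{k_nn}\ge M_\circ$. If $M_\circ=M_*$, Proposition 5 gives consistency.

*Step 2: necessity.* Choose $N_j\ge1$ such that $k_n\le2j+1$ implies $n\le N_j$. Choose $\theta_j$ with

$$P\min\{\ell(Y\langle\theta_j,X\rangle),jN_j\}\le M_\circ+1/j.$$

Let $(e_j)$ be an orthonormal basis of $E$. From the list $\theta_1,e_1,\theta_2,e_2,\dots$ delete every vector that lies in the span of its predecessors. Let $E_k$ be the span of the first $k$ remaining vectors. This is a sieve, and $\theta_j\in E_{2j}$.

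Let $j=\lfloor k_n/2\rfloor$. By Markov's inequality, the probability that $\theta_j$ has a loss greater than $jN_j$ at some observation is at most $2n/(jN_j)\le2/j$. On that event we use $\hat M_{k_nn}\le\log2$, and otherwise $\hat M_{k_nn}\le M_n(\theta_j)$. This gives $\mathsf E\hat M_{k_nn}\le M_\circ+3/j$. If $M_\circ<M_*$, the estimate is not consistent, by Proposition 5.

*Step 3: the two cases.* By (6), $M_\circ\ge PH(\eta)$. This proves (a).

For (b), write $s_\theta^2=\mathsf E\langle\theta,X\rangle^2$. If $s_\theta>0$, the event $\{|\langle\theta,X\rangle|\ge s_\theta/2\}$ carries at least $3/4$ of this second moment. By (UI), its probability is bounded below uniformly in $\theta$. Since $0<\eta(X)<1$ almost surely, there is then $c>0$ such that

$$\mathsf P(Y\langle\theta,X\rangle\le-s_\theta/2)\ge c\quad\text{for all }\theta.$$

So the risk clipped at $b$ is at least $c\min(s_\theta/2,b)$. For $b>1/c$, comparison with $\theta=0$ shows that its infimum can be restricted to $s_\theta\le2/c$. On that set, clipping lowers the risk by at most $\mathsf E\ell(Y\langle\theta,X\rangle)^2/b\le(1+2/c)^2/b$. Letting $b\to\infty$ gives $M_\circ=M_*$. □

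### 5.8. Verification of the examples

*Example 1.* The $L^q$ norm of $T^j$ is $\mathrm e^{qj^2/2}$, so $\|X\|$ has all moments. For every integer $j$,

$$\mathsf ET^j\sin(2\pi Z)=\operatorname{Im}\mathrm e^{(j+2\pi\mathrm i)^2/2}=0.$$

Thus $\mathsf EYX=0$, and $\theta=0$ minimizes $M$.

Fix $\epsilon>0$ and a bounded Lipschitz function $f$ with $\mathsf E\ell(Yf(T))\le PH(\eta)+\epsilon$. With probability tending to 1, all $T_i$ lie in $[0,n^{a/2}]$. By Jackson's theorem, some polynomial of degree less than $k_n$ approximates $f$ on this interval with uniform error $O(n^{a/2}/k_n)=o(1)$. Hence $\limsup_n\mathsf E\hat M_{k_nn}\le PH(\eta)$. Proposition 2 and (6) now give, for every $b\ge1$,

$$\limsup_n\mathsf EP\big([\hat p_{k_nn}]_b-\eta\big)^2\le\mathrm e^{-b}.$$

Since $|[p]_b-p|\le\mathrm e^{-b}$, letting $b\to\infty$ proves convergence to $\eta$. By Theorem 4, $M_\circ<M_*$.

*Example 2.* Choose $c>0$ and $\epsilon_j>0$ with $\sum_j(ct_j+\epsilon_j)\le1/10$ and $n\epsilon_{k_n}\to0$. This is possible because $k_n\to\infty$. Give probability $ct_j$ to $(e_j,1)$ and probability $\epsilon_j$ to $(e_j,-1)$. With the remaining probability $w\ge9/10$, let $X=x_0=\sum_j\delta_je_j$, where $\delta_j=4\epsilon_j/w$, and put $\eta(x_0)=3/4$. Then $\|X\|\le1$ and $\tau_k\ge ct_k$.

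Let $a=1/2$ at $x_0$, $a=0$ at $(e_j,1)$, and $a=1$ at $(e_j,-1)$. Then $\mathsf E(aYX)=0$, so (4) gives $M_*\ge w\log2$. With probability tending to 1, the sample does not contain $(e_{k_n},-1)$. Evaluating $M_n$ at $(\log3)e_{k_n}/\delta_{k_n}$ gives

$$\limsup_n\mathsf E\hat M_{k_nn}\le wH(3/4)+(1-w)\log2<w\log2.$$

By Proposition 5, the estimate is not consistent. □
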